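# An Exact Momentum Criterion for the Inertial Block Proximal Linearized Method in Nonconvex and Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inertial block proximal linearized (IBPL) method, which uses two extrapolation points and a restart test to solve multiblock nonconvex nonsmooth problems. Its convergence on Kurdyka–Łojasiewicz (KŁ) problems is known when both extrapolation parameters are eventually capped below one. We replace this restriction by an exact criterion. A parameter sequence determines a scalar gain $G_n$, and the iterates converge to a critical point whenever $G_n=O(\sqrt n)$. Conversely, every bounded prescribed sequence that violates this condition gives nonconvergent iterates on some KŁ problem. For the two-phase adaptive rule, we prove convergence for all caps except $\alpha_{\max}=\beta_{\max}\ge1$. In that case the method can fail on a polynomial in three variables with one interval constraint. We also give convergence rates for the objective values and the iterates.

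## 1. Introduction

This paper concerns the problem

$$\min_x\; J(x)=H(x_1,\dots,x_N)+\sum_{i=1}^N F_i(x_i),\qquad x_i\in\mathbb R^{d_i}, \tag{1}$$

where $H$ is smooth, each $F_i$ is proper and lower semicontinuous, and no convexity is assumed. Sparse matrix and tensor factorizations are typical instances.

The PALM method of Bolte, Sabach and Teboulle [1] solves Eq. (1) by cyclic proximal gradient steps. Its iterates converge under the KŁ property, by an argument developed in [2, 3]. Inertial variants such as iPALM [4], BPL [5] and IBPG [6] keep this guarantee by tying the extrapolation parameters to the step sizes. Other methods enforce a decrease of the order of the squared step length through a line search [7, 8] or a restart [9]. Such tests directly limit the length of the inertial steps.

Yang and Min [10] and Yang [11] instead measure the decrease from the extrapolated point. The restart test of [11], a relative of the function value restart of [12], therefore accepts long steps that lower the objective only slightly. The method IBPL$^+$-TP of [11] has two extrapolation parameters with eventual caps $\alpha_{\max}$ and $\beta_{\max}$. The main theorem of [11] states that its iterates converge when both caps are below one.

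However, the best settings in the sensitivity experiments of [11] are $(\alpha,\beta)=(1,1)$ and $(\alpha,\beta)=(1,0.5)$, and the theorem covers neither. We determine exactly which bounded parameter sequences guarantee convergence, without changing the algorithm. In particular, the second of these settings is safe and the first is not.

### 1.1 Contributions

(1) We define the gain $G_n$ of a parameter sequence. If $G_n=O(\sqrt n)$, the iterates have finite length and converge to a critical point (Theorem 3). For bounded prescribed sequences this condition is also necessary for convergence on all KŁ problems (Theorem 6). When $\alpha_i^k=\beta_i^k=\beta_k$, it reads

$$\sup_n\ \frac1n\sum_{k=1}^n\big(1+\beta_{k+1}+\beta_{k+1}\beta_{k+2}+\dots+\beta_{k+1}\cdots\beta_n\big)^2<\infty. \tag{2}$$

(2) With growth factors above one and positive remaining inputs, IBPL$^+$-TP converges on all KŁ problems if and only if $(\alpha_{\max},\beta_{\max})$ lies off the ray $\{(a,a):a\ge1\}$ (Theorems 5 and 7). Both caps may thus be arbitrarily large.

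(3) Under $G_n=O(\sqrt n)$, we obtain the standard KŁ rates for the objective values and the iterates. For a given KŁ exponent, we also allow faster growth of $G_n$ (Theorem 4).

## 2. Notations and mathematical definitions

### 2.1 Symbol definition

All norms are Euclidean. We write $\partial f$ for the limiting subdifferential and call $x$ critical if $0\in\partial f(x)$. The indicator function of a set $S$ is $\iota_S$, and

$$\operatorname{prox}_{\sigma f}(q)=\operatorname*{arg\,min}_x\Big[f(x)+\tfrac1{2\sigma}\|x-q\|^2\Big].$$

At iteration $k$ we put $h_i^k(\cdot)=H(x_1^{k+1},\dots,x_{i-1}^{k+1},\,\cdot\,,x_{i+1}^k,\dots,x_N^k)$. The letter $C$ denotes constants that do not depend on the iteration index.

### 2.2 Preliminaries for nonconvex analysis

The limiting subdifferential is closed in the following sense. If $x^k\to x$, $f(x^k)\to f(x)$ and $\partial f(x^k)\ni p^k\to p$, then $p\in\partial f(x)$.

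**Definition 1.** A proper lower semicontinuous function $f$ has the *KŁ property* at $\bar x\in\operatorname{dom}f$ if

$$\phi'\big(f(x)-f(\bar x)\big)\operatorname{dist}(0,\partial f(x))\ge1 \tag{3}$$

for all $x$ near $\bar x$ with $f(\bar x)<f(x)<f(\bar x)+\eta$. Here $\eta>0$, and $\phi:[0,\eta)\to[0,\infty)$ is continuous, concave and $C^1$ on $(0,\eta)$, with $\phi(0)=0$ and $\phi'>0$.

By closedness, this property holds with a linear $\phi$ at every noncritical point of $\operatorname{dom}f$. We call $f$ a *KŁ function* if it also holds at every critical point.

**Proposition 1** ([1, Lemma 6]). Let a KŁ function $f$ be finite and constant on a compact set $\Omega$. Then there are a neighborhood of $\Omega$, a number $\eta$ and a function $\phi$ with which Eq. (3) holds for all $\bar x\in\Omega$.

This follows by taking a finite cover of $\Omega$ and adding the local functions $\phi$. If those at critical points have the form $Ct^\theta$ with a common $\theta\in(0,1]$, the uniform one can be taken of that form.

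## 3. The IBPL method and its gain

**Assumption 1.**

(i) $H$ is $C^1$, and $\nabla H$ is Lipschitz on bounded sets.

(ii) Each $F_i$ is proper and lower semicontinuous, and the proximal subproblems below have solutions.

(iii) $J$ is a coercive KŁ function.

(iv) There are $\underline\sigma,\kappa>0$ with $\underline\sigma\le\sigma_i^k\le1/(L_i^k+\kappa)$, where $L_i^k$ is a Lipschitz constant of $\nabla h_i^k$ on the segment $[x_i^k,x_i^{k+1}]$.

**Algorithm 1 (IBPL [11]).** Take $x^1=x^0\in\operatorname{dom}J$ and $\rho_1>0$. For $k=1,2,\dots$:

1. Choose $\alpha_i^k,\beta_i^k\ge0$. Set $z_i^k=x_i^k+\alpha_i^k(x_i^k-x_i^{k-1})$ and $y_i^k=x_i^k+\beta_i^k(x_i^k-x_i^{k-1})$.
2. For $i=1,\dots,N$, compute $x_i^{k+1}\in\operatorname{prox}_{\sigma_i^kF_i}\big(z_i^k-\sigma_i^k\nabla h_i^k(y_i^k)\big)$.
3. *Accept* this trial point if
$$J(x^{k+1})\le J(x^k)-\rho_1\big(\|x^{k+1}-y^k\|^2+\|x^{k+1}-z^k\|^2\big). \tag{4}$$
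Otherwise *restart*: reset $y^k=z^k=x^k$ and recompute $x^{k+1}$ by step 2.

**The two-phase rule (IBPL$^+$-TP [11]).** Fix $t_1,t_2\ge1$ and $T>0$.

- After an acceptance, set $\alpha_i^{k+1}=\min(t_1\alpha_i^k,\bar\alpha)$ and $\beta_i^{k+1}=\min(t_2\beta_i^k,\bar\beta)$.
- After a restart, set $\alpha_i^{k+1}=\alpha_i^k/t_1$ and $\beta_i^{k+1}=\beta_i^k/t_2$.
- The caps $(\bar\alpha,\bar\beta)$ start at $(\alpha_{\rm rapid},\beta_{\rm rapid})$. They switch permanently to $(\alpha_{\max},\beta_{\max})$ once $|J(x^{k+1})-J(x^k)|/|J(x^0)|<T$. This presupposes $J(x^0)\ne0$.

**Remark 1.** The paper [11] states only block-wise Lipschitz continuity and leaves the uniform bounds in (iv) implicit. Its subgradient estimate combines partial subgradients taken at $N$ different points, and moving them to a common point uses (i). Both conditions appear in [1] and in the later work [9].

In [11], the norm in Eq. (4) is the sum of the block norms. All our results hold for that norm too, with the same proofs.

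The test (4) makes a step cheap if it is close to the extrapolated step, while a restarted step costs its full length. The gain measures how far the method can travel on a unit budget.

**Definition 2.** For $s,t\ge0$, let

$$D_i^k(s,t)=\sqrt{\tfrac12(t-\alpha_i^ks)^2+\tfrac12(t-\beta_i^ks)^2},\qquad c_i^k(s,t)=\min\{t,\,D_i^k(s,t)\}.$$

For integers $1\le a\le n$, let

$$G_i[a,n]=\sup\Big\{\sum_{k=a}^ns_k:\ s_{a-1}=0,\ s_k\ge0,\ \sum_{k=a}^nc_i^k(s_{k-1},s_k)^2\le1\Big\}.$$

Put $G[a,n]^2=\sum_iG_i[a,n]^2$. The *gain* is $G_n=G[1,n]$.

The gain depends only on the extrapolation parameters. For PALM it equals $\sqrt{Nn}$. To estimate it, define for a nonnegative sequence $\omega$

$$Q_{k,n}(\omega)=\sum_{j=k}^n\ \prod_{l=k+1}^j\omega_l .$$

Sums of this kind were used by Attouch and Cabot [13] for convex inertial methods.

**Lemma 1.** Fix a block and omit its index.

(i) If $a\le b<n$, then $G[a,n]^2\ge G[a,b]^2+G[b+1,n]^2$. Moreover, $G[a,n]\ge\sqrt{n-a+1}$.

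(ii) For each $a$ there is $C_a$ such that $G[1,n]\le C_aG[a,n]$ for all $n\ge a$.

(iii) Let $\delta\in(0,1]$. Put $\omega_k=0$ if $|\alpha^k-\beta^k|\ge\delta\max(\alpha^k,\beta^k)$, and $\omega_k=\min(\alpha^k,\beta^k)$ otherwise. Then

$$G[1,n]^2\le4\delta^{-2}\sum_{k\le n}Q_{k,n}(\omega)^2<\infty.$$

(iv) If $\alpha^k=\beta^k$ for all $k$, then $G[1,n]^2=\sum_{k\le n}Q_{k,n}(\beta)^2$.

*Proof.* (i) The costs are positively homogeneous, and $c^k(s,t)\le t=c^k(0,t)$. Hence two feasible sequences, multiplied by $\cos\psi$ and $\sin\psi$, concatenate to a feasible sequence. Optimize over $\psi\in[0,\pi/2]$. The second claim follows from $G[k,k]=1$.

(iii) We claim that

$$t\le\omega_ks+\tfrac2\delta\,c^k(s,t).$$

This is clear if $c^k=t$. Otherwise $c^k=D^k$, and $t\le\min(\alpha^k,\beta^k)s+\sqrt2D^k$. If $|\alpha^k-\beta^k|\ge\delta\max(\alpha^k,\beta^k)>0$, the identity

$$(\alpha^k-\beta^k)t=\alpha^k(t-\beta^ks)-\beta^k(t-\alpha^ks)$$

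also gives $t\le2D^k/\delta$. This proves the claim. Iterating it gives $\sum s_k\le\frac2\delta\sum Q_{k,n}(\omega)c^k(s_{k-1},s_k)$, and the Cauchy–Schwarz inequality finishes the proof.

(iv) Now $t\le\beta^ks+c^k(s,t)$, which gives the upper bound in the same way. It is attained by $s_k=\beta^ks_{k-1}+Q_{k,n}/(\sum_jQ_{j,n}^2)^{1/2}$.

(ii) A feasible sequence on $[1,n]$ satisfies $\sum_{k\le a}s_k\le g:=G[1,a]$. After replacing $s_{a-1}$ by $0$, its squared cost on $[a,n]$ is at most $1+g^2$. Thus $G[1,n]\le g+\sqrt{1+g^2}\,G[a,n]$, and $G[a,n]\ge1$. ∎

**Remark 2.** In Section 4 the gain is computed from the parameters of the run under study. They may be chosen adaptively and need not be bounded. The proofs remain valid if the parameters of restarted iterations are recorded as zero.

## 4. Convergence analysis

Throughout this section, Assumption 1 holds and $\{x^k\}$ is generated by Algorithm 1. With $y^k$ and $z^k$ taken after any reset, put

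$$e_k^2=\tfrac12\big(\|x^{k+1}-y^k\|^2+\|x^{k+1}-z^k\|^2\big),\qquad \ell_k=\|x^{k+1}-x^k\|+e_k .$$

**Property 1.** The proof follows the three stages of [1].

(i) The decrease of $J$ controls the length traveled over any interval of iterations, up to the gain of that interval.

(ii) A subgradient at $x^{k+1}$ is bounded by a multiple of $\ell_k$.

(iii) The KŁ inequality, applied where $\ell_k$ is smallest in each dyadic interval, gives finite length.

Grouping iterations is a known device in KŁ analysis; see, for example, [14].

### 4.1 Monotonic decrease of the objective function

**Theorem 1.** The values $J(x^k)$ decrease to a finite limit $J^*$. Let $r_k=J(x^k)-J^*$.

(i) We have $\rho e_k^2\le r_k-r_{k+1}$, where $\rho=\min(2\rho_1,\kappa/2)$.

(ii) There is $C_1$ such that, for all $1\le a\le n$,

$$\sum_{k=a}^n\ell_k\le C_1G[a,n]\Big(\ell_a+\sqrt{r_{a+1}-r_{n+1}}\Big). \tag{5}$$

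*Proof.* (i) For an accepted iteration, use Eq. (4). For a restarted one, compare $x_i^{k+1}$ with $x_i^k$ in the proximal subproblem and apply the descent lemma. This gives

$$(h_i^k+F_i)(x_i^{k+1})\le(h_i^k+F_i)(x_i^k)-\tfrac12\big(1/\sigma_i^k-L_i^k\big)\|x_i^{k+1}-x_i^k\|^2 .$$

Sum over $i$ and note that here $e_k=\|x^{k+1}-x^k\|$. The limit $J^*$ is finite because $J$ is coercive and lower semicontinuous.

(ii) Let $E^2=\ell_a^2+\sum_{k=a+1}^ne_k^2$. Fix $i$, and set $s_{a-1}=0$ and $s_k=\|x_i^{k+1}-x_i^k\|$ for $k\ge a$. The cost at $k=a$ is $s_a\le\ell_a$.

For $k>a$ the cost is at most $e_k$. Indeed, at an accepted iteration the reverse triangle inequality gives $D_i^k(s_{k-1},s_k)\le e_k$, and at a restart $s_k\le e_k$. By homogeneity, $\sum_{k=a}^ns_k\le G_i[a,n]E$.

Also $\sum_{k=a}^ne_k\le\sqrt{n-a+1}\,E\le G[a,n]E$. Add these bounds and estimate $E$ by (i). ∎

### 4.2 Subgradient lower bound for the iterates gap

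**Theorem 2.**

(i) There is $\rho_b$ such that $\operatorname{dist}(0,\partial J(x^{k+1}))\le\rho_b\ell_k$.

(ii) The cluster set $\Omega$ of $\{x^k\}$ is nonempty and compact, and $J=J^*$ on $\Omega$.

(iii) There is a function $\phi$ as in Definition 1 such that, for all large $k$ and all $n\ge k$,

$$r_{k+1}-r_{n+1}\le\rho_b\ell_k\big(\phi(r_{k+1})-\phi(r_{n+1})\big). \tag{6}$$

*Proof.* The sequence $\{x^k\}$ is bounded by coercivity. Since $e_k\to0$, so are $\{y^k\}$ and $\{z^k\}$.

(i) By the optimality conditions of step 2, the vector with blocks

$$\nabla_{x_i}H(x^{k+1})-\nabla h_i^k(y_i^k)+(z_i^k-x_i^{k+1})/\sigma_i^k$$

belongs to $\partial J(x^{k+1})$. Its norm is at most $C\ell_k$ by Assumption 1(i) and (iv).

(ii) Let $x^{k+1}\to\bar x$ along a subsequence. Then $z^k\to\bar x$ along it. Comparison with $\bar x_i$ in the proximal subproblem gives

$$F_i(x_i^{k+1})\le F_i(\bar x_i)+\langle\nabla h_i^k(y_i^k),\bar x_i-x_i^{k+1}\rangle+\|\bar x_i-z_i^k\|^2/(2\underline\sigma).$$

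Together with lower semicontinuity, this yields $F_i(x_i^{k+1})\to F_i(\bar x_i)$. Hence $J(\bar x)=J^*$.

(iii) If $r_{k+1}=0$, both sides vanish. Otherwise, Proposition 1 and (i) give $\rho_b\ell_k\phi'(r_{k+1})\ge1$ for large $k$. Concavity of $\phi$ then gives Eq. (6). ∎

### 4.3 Global convergence

**Theorem 3.** If $G_n=O(\sqrt n)$, then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a critical point $x^*$ of $J$.

*Proof.* Let $B_l=\{2^l,\dots,2^{l+1}-1\}$ and $U_l=\sum_{k\in B_l}\ell_k$. Let $a_l$ minimize $\ell_k$ over $B_l$, and put $\mu_l=\ell_{a_l}\le2^{-l}U_l$. Eq. (5) with $a=a_l$ and $n=2^{l+2}-1$ gives

$$U_{l+1}\le C_1G_{2^{l+2}}\Big(\mu_l+\sqrt{r_{a_l+1}-r_{2^{l+2}}}\Big). \tag{7}$$

For large $l$, define $\Phi_l=\phi(r_{2^l})-\phi(r_{2^{l+2}})$. These numbers are nonnegative and summable. By Eq. (6), the quantity under the root in Eq. (7) is at most $\rho_b\mu_l\Phi_l$. Since $G_{2^{l+2}}=O(2^{l/2})$, we obtain

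$$U_{l+1}\le C\big(2^{-l/2}U_l+\sqrt{U_l\Phi_l}\big)\le\tfrac12U_l+C^2\Phi_l$$

for large $l$. Therefore $\sum_k\ell_k=\sum_lU_l<\infty$, and $\{x^k\}$ converges. Its limit is critical by Theorem 2(i), (ii) and closedness of $\partial J$. ∎

**Theorem 4 (Convergence rate).** Suppose that $J$ has the KŁ property on $\Omega$ with $\phi(t)=Ct^\theta$, and that $G_n=O(n^g)$.

(i) Let $\theta\in(0,\frac12)$ and $\frac12\le g<\frac1{2-2\theta}$. Then the conclusions of Theorem 3 hold, and

$$r_k=O\Big(k^{-\frac{2(1-g)}{1-2\theta}}\Big),\qquad\|x^k-x^*\|=O\Big(k^{-\frac{1-2g(1-\theta)}{1-2\theta}}\Big).$$

(ii) Let $\theta\in[\frac12,1]$ and $g=\frac12$. Then $r_k+\|x^k-x^*\|=O(q^k)$ for some $q<1$. If $\theta=1$, then $r_k=0$ for all large $k$.

*Proof.* The KŁ inequality and Theorem 2(i) give

$$r_{k+1}^{1-\theta}\le C\ell_k\quad\text{for large $k$ with } r_{k+1}>0. \tag{8}$$

(i) Let $\nu=1/(2-2\theta)<1$, so that $\sqrt{r_{k+1}}\le C\ell_k^\nu$. Since $\ell_k$ is bounded, Eq. (7) gives

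$$2^{l+1}\mu_{l+1}\le U_{l+1}\le C2^{gl}\mu_l^\nu .$$

Put $b=(1-g)/(1-\nu)$, which exceeds $1$ because $g<\nu$. The numbers $X_l=2^{bl}\mu_l$ satisfy $X_{l+1}\le CX_l^\nu$, so they are bounded. It follows that

$$U_l=O(2^{(1-b)l}),\qquad r_{2^{l+1}}\le C\mu_l^{2\nu}=O(2^{-2b\nu l}).$$

Summing the first bound gives finite length and the rate for $x^k$. The second bound and monotonicity give the rate for $r_k$. Criticality follows as before.

(ii) Now $\sqrt{r_{k+1}}\le C\ell_k$ for large $k$. For an integer $h\ge1$, put

$$I_j=\{(j-1)h+1,\dots,jh\},\qquad \mu_j=\min_{k\in I_j}\ell_k,\qquad \Gamma_j=G[(j-1)h+1,(j+1)h].$$

By Eq. (5), there is $j_0$ such that

$$h\mu_{j+1}\le\sum_{k\in I_{j+1}}\ell_k\le C_2\Gamma_j\mu_j\qquad(j\ge j_0). \tag{9}$$

Lemma 1(i), applied separately to even and odd $j$, gives $\sum_{j\le p}\Gamma_j^2\le2G_{(p+1)h}^2\le C_3ph$. Neither $C_2$ nor $C_3$ depends on $h$. For $p\ge2j_0$, the arithmetic–geometric mean inequality yields

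$$\mu_{p+1}^2\le\mu_{j_0}^2\prod_{j=j_0}^p\frac{C_2^2\Gamma_j^2}{h^2}\le\mu_{j_0}^2\Big(\frac{2C_2^2C_3}h\Big)^{p-j_0+1}.$$

Choose $h>2C_2^2C_3$. Then $\mu_j$ decays geometrically. Since $\Gamma_j=O(\sqrt j)$, Eq. (9) shows that $\ell_k$ does too, which gives both rates. If $\theta=1$, then Eq. (8) and $\ell_k\to0$ force $r_k=0$ eventually. ∎

For $g=\frac12$ these are the classical KŁ rates of [1, 2]. We now apply the criterion to the two-phase rule.

**Theorem 5.** Run IBPL$^+$-TP with caps $\alpha_{\max},\beta_{\max}\in[0,\infty)$. Suppose that one of the following holds:

(a) $\min(\alpha_{\max},\beta_{\max})<1$;

(b) $\alpha_{\max}\ne\beta_{\max}$ and $t_1,t_2>1$.

Then Theorem 3 applies, and so does Theorem 4 with $g=\frac12$.

*Proof.* Since $J(x^k)$ converges, the caps switch after finitely many iterations. Record the parameters of restarted iterations as zero. The recorded parameters are then eventually at most the final caps.

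Fix a block. By Lemma 1(iii), it suffices to find $q<1$ such that every product of $j$ consecutive $\omega_k$ is at most $Cq^j$. Finitely many initial terms only affect $C$.

In case (a), take $\delta=1$. Eventually $\omega_k\le\min(\alpha_{\max},\beta_{\max})<1$.

In case (b), let $A$ be the larger cap and $\delta=|\alpha_{\max}-\beta_{\max}|/A$. Choose an integer $h\ge1$ with $\min(t_1,t_2)^h\ge2A$. Suppose that $k$ is large and $\omega_k\ge\frac12$. Then either one of the iterations $k+1,\dots,k+h$ is restarted, or iteration $k+h$ uses both caps. In both cases $\omega_{k+1}\cdots\omega_{k+h}=0$.

Thus, in a nonzero product of late consecutive terms, all factors except the last $h$ are below $\frac12$. The last $h$ are at most $A$. We may therefore take $q=\frac12$. ∎

## 5. Sharpness of the convergence conditions

Nonconvergent spiral descent paths are classical for functions without the KŁ property; see [15]. The objectives below have this property, so the failure is caused by the momentum.

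### 5.1 Necessity of the gain condition

**Theorem 6.** Let $\rho_1>0$, and let $(\alpha_i^k,\beta_i^k)$ be a bounded prescribed sequence with $\sup_nG_n/\sqrt n=\infty$. Then there are a problem and a constant step size satisfying Assumption 1, and a starting point, for which the iterates of Algorithm 1 are uniquely determined and do not converge.

*Proof.* Choose a block $i$ with $\sup_nG_i[1,n]/\sqrt n=\infty$ and omit its index. Let $A\ge1$ bound the parameters. Take $H=0$ and $\sigma=75/\rho_1$. Give this block the function $F/(2\sigma)$ on $\mathbb R^4$, with $F$ constructed below, and give all other blocks the function $\iota_{\{0\}}$.

The proximal step at a point $q$ then minimizes $F(x)+\|x-q\|^2$. A trial point $\hat x$ is accepted exactly when

$$F(x^k)-F(\hat x)\ge150\big(\|\hat x-y^k\|^2+\|\hat x-z^k\|^2\big). \tag{10}$$

We first choose step lengths, then a path, and then a function $F$ that forces the algorithm to follow this path.

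**Step 1: step lengths and values.** Put

$$M=\max(110,2A+2),\qquad \zeta_p=\frac{4^{-p}}{448(M+3)^2},\qquad \delta_p=2^{-p-2}.$$

By Lemma 1(ii), there are integers $n_0=0$ and $n_p\ge n_{p-1}+2$ with $G[n_{p-1}+1,n_p]>2\sqrt{n_p}/\zeta_p$. Call $W_p=\{n_{p-1}+1,\dots,n_p\}$ the $p$-th *window*. Rescaling a nearly optimal sequence in each window gives numbers $\tilde s_k\ge0$ whose costs $\varepsilon_k$ satisfy

$$\sum_{W_p}\tilde s_k=1+2^{-p},\qquad\sum_{W_p}\varepsilon_k^2\le\zeta_p^2/n_p .$$

Here $\varepsilon_k=\tilde s_k$ at the first index of a window, and $\varepsilon_k=c^k(\tilde s_{k-1},\tilde s_k)$ elsewhere.

Let $m_0=\zeta_0$ and $m_k=\max(m_{k-1}/2,\ \zeta_p/n_p)$ for $k\in W_p$. Then $m_{k-1}/2\le m_k\le m_{k-1}$. By induction $m_{n_p}\le\zeta_p$, and hence $\sum_{W_p}m_k\le\zeta_{p-1}+\zeta_p=5\zeta_p$.

Set $b_k=\varepsilon_{k-1}+\varepsilon_k+m_k$, omitting $\varepsilon_{k-1}$ at the first index of a window. Then

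$$\sum_{W_p}b_k\le\sum_{W_p}b_k^2/m_k\le21\zeta_p. \tag{11}$$

Let $I=\{k:\tilde s_k>Mb_k\}$. These will be the iterations that use momentum. No window starts in $I$. For $k\in I$ we have $\varepsilon_k=D^k(\tilde s_{k-1},\tilde s_k)$, so $|\tilde s_k-\alpha^k\tilde s_{k-1}|\le\sqrt2\varepsilon_k$. Define

$$s_k=\begin{cases}\tilde s_k,&k+1\in I,\\ \tilde s_k+2b_k,&k+1\notin I,\end{cases}\qquad \xi_k=\begin{cases}s_k-\alpha^ks_{k-1},&k\in I,\\ s_k,&k\notin I.\end{cases}$$

These numbers have four properties.

- **(P1)** $s_k\ge m_k$. When $k+1\in I$, this follows from $A\tilde s_k\ge(M-2)b_{k+1}\ge Am_k$.
- **(P2)** $D^k(s_{k-1},s_k)\le3b_k$ for $k\in I$, and $s_k\le(M+2)b_k$ for $k\notin I$.
- **(P3)** Either $\xi_k\ge m_k$, or $k+1\in I$ and $|\xi_k|\le s_{k+1}/4$. For $k\notin I$, use (P1). For $k\in I$ and $k+1\notin I$, we have $\xi_k\ge2b_k-\sqrt2\varepsilon_k\ge m_k$. For $k,k+1\in I$, we have $|\xi_k|\le\sqrt2b_{k+1}\le s_{k+1}/4$.
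- **(P4)** By Eq. (11), $S_p:=\sum_{W_p}s_k$ lies in $[1+2^{-p},1+2^{1-p}]$. In particular, $S_p$ is nonincreasing.

Define the decreases and the values by

$$\Delta_k=\begin{cases}M^2b_k^2/4,&k\in I,\\ s_k^2+m_k^2/4,&k\notin I,\end{cases}\qquad r_k=\sum_{j\ge k}\Delta_j .$$

For $k\in I$ we have $\Delta_k\le s_k^2/4$ and $\xi_k^2\le18b_k^2$. Hence, for all $k$,

$$\xi_k^2+m_k^2/4\le\Delta_k\le s_k^2+m_k^2/4. \tag{12}$$

Since $\Delta_k\le(M+3)^2b_k^2$ and $m_k\le1$, Eq. (11) gives

$$\sum_k\Delta_k/m_k<\infty,\qquad r_k\le\delta_p^2\quad(k\in W_p). \tag{13}$$

**Step 2: a path in $\mathbb R^3$.** For $k\in W_p$, define the unit vector

$$\mathbf d_k=\Big(\sqrt{\tfrac56}\cos\tfrac{p\pi}3,\ \sqrt{\tfrac56}\sin\tfrac{p\pi}3,\ \tfrac{\tau_k}{\sqrt6}\Big).$$

The signs $\tau_k=\pm1$ are chosen below, subject to $\tau_{k-1}=\tau_k$ for $k\in I$. Let $w^0=w^1=0$ and $w^{k+1}=w^k+s_k\mathbf d_k$. Seen from above, this path is a hexagonal spiral. For any signs,

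$$\langle\mathbf d_k,\mathbf d_l\rangle\ge\tfrac14\qquad(k,l\in W_p\cup W_{p+1}). \tag{14}$$

Let $P_p$ be the vertical plane containing the steps of $W_p$. Window $p+j$ changes the signed distance to $P_p$ monotonically, by the amount $\sqrt{5/6}\,S_{p+j}\sin(j\pi/3)$. Thus (P4) gives

$$\operatorname{dist}(w^j,P_p)\ge\sqrt{5/8}\,(S_{p+1}-S_{p+4})\ge\delta_p\qquad(j>n_{p+1}). \tag{15}$$

We choose the signs so that unwanted extrapolations miss the future path. Suppose that $k-1\in W_p$ and $k\notin I$. Put $t=\alpha^ks_{k-1}$ and $\bar w=w^k+t\mathbf d_{k-1}\in P_p$. We arrange that

$$\|\bar w-w^j\|\ge t/9\qquad(k\le j\le n_{p+1}). \tag{16}$$

Proceed backwards through each window. Use coordinates on $P_p$ with origin $w^k$. The path from $w^k$ to $w^{n_p+1}$ is the graph of a $1/\sqrt5$-Lipschitz function $f$, which depends only on signs already chosen. Extend $f$ by a constant to the right, and choose $\tau_{k-1}$ with $\tau_{k-1}f(t\sqrt{5/6})\le0$.

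The vertical distance from $\bar w$ to this graph is at least $t/\sqrt6$. Its Euclidean distance is therefore at least $t\sqrt5/6\ge t/3$. This covers $j\le n_p+1$. For $j\in W_{p+1}$,

$$\|\bar w-w^j\|\ge\operatorname{dist}(w^j,P_p)\ge\tfrac12\|w^j-w^{n_p+1}\|.$$

Hence $t/3\le\|\bar w-w^{n_p+1}\|\le3\|\bar w-w^j\|$, which proves Eq. (16).

Reversing all signs in one window preserves these estimates. We use this freedom to make the net vertical displacement of each window oppose its starting height. The heights are then bounded. The horizontal coordinates are bounded by (P4) and summation by parts. Each window moves the path by at least $\sqrt{5/6}$, so $\{w^k\}$ is bounded and does not converge.

Next fix $k\in W_p$. Put $q_w^k=w^{k+1}-\xi_k\mathbf d_k\in P_p$ and $V_j=r_j+\|w^j-q_w^k\|^2$. We claim that

$$V_j-V_{k+1}\ge\tfrac14m_{\min(j,k+1)}^2\qquad(j\ge1,\ j\ne k+1). \tag{17}$$

By Eq. (12), $V_{k+1}\le r_k-m_k^2/4$. For $j\le k$ the claim follows from $V_j\ge r_j$ and $\Delta_j\ge m_j^2/4$. For $j>n_{p+1}$ it follows from $V_j\ge\delta_p^2\ge r_k$.

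For the remaining $j$, it suffices to show that $V_{l+1}-V_l\ge m_l^2/4$ whenever $k<l<n_{p+1}$. We have

$$V_{l+1}-V_l=s_l^2-\Delta_l+2s_l\Big\langle\mathbf d_l,\ \xi_k\mathbf d_k+\sum_{k<j<l}s_j\mathbf d_j\Big\rangle .$$

In the first case of (P3), the inner product is at least $m_l/4$ by Eq. (14). The same holds in the second case when $l\ge k+2$, because $\mathbf d_{k+1}=\mathbf d_k$ and $\xi_k+s_{k+1}\ge m_{k+1}$. In these cases, $V_{l+1}-V_l\ge-m_l^2/4+s_lm_l/2\ge m_l^2/4$.

In the second case of (P3) with $l=k+1$, the difference is at least $s_l^2-s_l^2/4-s_l^2/2\ge m_l^2/4$. This proves Eq. (17).

**Step 3: the function $F$.** We attach a descending segment to each point of the path, in a fourth coordinate, to obtain the KŁ property.

Let $\lambda_j=m_j/(4+32A)$ and $u^0=u^1=\lambda_1$. Recursively, put $q_u^k=u^k+\alpha^k(u^k-u^{k-1})$ for $k\in I$, and $q_u^k=u^k$ otherwise. Then choose $u^{k+1}\in\{\pm\lambda_{k+1}\}$ with $u^{k+1}q_u^k\le0$.

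Set $x^k=(w^k,u^k)$, and let $\Omega$ be the cluster set of this sequence. Define

$$\Sigma_j=\big\{(w^j,\ u^j+t\operatorname{sign}u^j):\ 0\le t\le r_j/\lambda_j\big\}\qquad(j\ge1).$$

Let $F=r_j-\lambda_jt$ on $\Sigma_j$, $F=0$ on $\Omega$, and $F=+\infty$ elsewhere.

By Eqs. (14) and (15), the points $w^j$ with $j\ge1$ are distinct and none is a cluster point. By Eq. (13), $r_j/\lambda_j\le\sum_{l\ge j}\Delta_l/\lambda_l\to0$. Thus $\operatorname{dom}F$ is compact and $F$ is continuous on it. In particular, $F$ is lower semicontinuous and coercive.

From any point of $\Sigma_j$ with $F>0$, the function decreases along $\Sigma_j$ with slope $\lambda_j$. Every Fréchet subgradient at such a point therefore has norm at least $\lambda_j$. Since $\Sigma_j$ is isolated, so does every limiting subgradient.

Let $\phi'$ be the piecewise linear function on $(0,r_1]$ with $\phi'(r_j)=1/\lambda_j$. It is nonincreasing, and

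$$\int_0^{r_1}\phi'\le\sum_j\Delta_j/\lambda_{j+1}\le2\sum_j\Delta_j/\lambda_j<\infty .$$

Its primitive with $\phi(0)=0$ gives Eq. (3) at every zero of $F$. All other points are noncritical, so $F$ is a KŁ function.

**Step 4: the algorithm generates $\{x^k\}$.** Let $y^k,z^k$ be the extrapolated points before any reset. The point $q^k=(q_w^k,q_u^k)$ equals $z^k$ for $k\in I$ and $x^k$ for $k\notin I$.

If $v$ is the fourth coordinate of $x^k$, $y^k$ or $z^k$, then $|v|\le(1+3A)\lambda_k\le8A\lambda_{k+1}$. Thus

$$\lambda_{k+1}+|v|\le m_{k+1}/4. \tag{18}$$

For such a point $(\bar w,v)$, the proximal objective on $\Sigma_j$ is $r_j+\|w^j-\bar w\|^2+\psi_j(t)$, where

$$\psi_j(t)=-\lambda_jt+(\lambda_j+t-v\operatorname{sign}u^j)^2 .$$

Its unique minimizer $\hat t_j$ satisfies $\hat t_j\le|v|$, and $\hat t_j=0$ if $vu^j\le0$. Consequently,

$$\lambda_j\hat t_j\le\tfrac1{16}m_{\min(j,k+1)}^2. \tag{19}$$

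Apply this to $q^k$. On $\Sigma_{k+1}$, the minimum is attained at $x^{k+1}$ and is at most $V_{k+1}+m_{k+1}^2/16$. On every other segment, Eqs. (17) and (19) bound the objective below by $V_{k+1}+3m_{k+1}^2/16$. The same bound holds on $\Omega$ by continuity. Hence $x^{k+1}$ is the unique proximal point of $q^k$.

If $k\in I$, then (P2) and Eq. (18) give $\|x^{k+1}-y^k\|^2+\|x^{k+1}-z^k\|^2\le20b_k^2$. Since $\Delta_k\ge3000b_k^2$, the trial is accepted. For $k=1$, the trial and the restarted step coincide.

It remains to show that the trial is rejected when $k\ge2$ and $k\notin I$. Let $k-1\in W_p$ and $z^k=(\bar w,v)$. Let $\hat x$ be any proximal point of $z^k$, and put $h=\|\hat x-z^k\|$. There are three cases.

*Case 1: $\hat x\in\Sigma_j$ with $j<k$.* Then $F(\hat x)\ge r_j-m_j^2/16>r_k$.

*Case 2: $\hat x\in\Omega$, or $\hat x\in\Sigma_j$ with $j>n_{p+1}$.* Then $h\ge\delta_p$, so $r_k-F(\hat x)\le\delta_p^2\le h^2$.

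*Case 3: $\hat x\in\Sigma_j$ with $k\le j\le n_{p+1}$.* Eq. (16) gives $\alpha^ks_{k-1}\le9h$, and so $\|w^j-w^k\|\le10h$. By Eqs. (12) and (14),

$$r_k-r_j\le\tfrac54\sum_{l=k}^{j-1}s_l^2\le\tfrac54\|w^j-w^k\|^2\le125h^2 .$$

We also have $0<\lambda_k\le2h$. If $j>k$, this follows from $36\lambda_k\le s_k\le10h$. If $j=k$, Eq. (19) shows that $\hat t_k<r_k/\lambda_k$. Hence $\psi_k'(\hat t_k)\ge0$, which implies $h\ge\lambda_k/2$.

It follows that $|v|\le\lambda_k+\alpha^ks_{k-1}\le11h$ and $\lambda_j\hat t_j\le22h^2$. Altogether, $r_k-F(\hat x)\le147h^2$.

In each case Eq. (10) fails, and the restart produces $x^{k+1}$. By induction, the algorithm generates the nonconvergent sequence $\{x^k\}$. ∎

Theorems 3 and 6 and Lemma 1(iv) give the characterization.

**Corollary 1.** For a bounded prescribed parameter sequence and any $\rho_1>0$, the following are equivalent.

(i) The iterates converge whenever Assumption 1 holds.

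(ii) The iterates have finite length and a critical limit whenever Assumption 1 holds.

(iii) $G_n=O(\sqrt n)$.

If $\alpha_i^k=\beta_i^k=\beta_k$, these are also equivalent to Eq. (2).

**Remark 3.** Eq. (2) is easy to decide in several cases.

(i) A periodic sequence satisfies it exactly when its product over one period is below $1$.

(ii) Every sequence with $\beta_k\to1$ violates it, including Nesterov's sequence when it is not reset at restarts. Thus the inequalities $\alpha^k,\beta^k<1$ in [11, Remark 1(i)] do not suffice without a uniform margin.

(iii) Let the $\beta_k$ be bounded and i.i.d. If $\mathbb E\beta_1^2<1$, then $Q_{k,\infty}\in L^2$, and Eq. (2) holds almost surely by the ergodic theorem. If $\mathbb E\beta_1^2\ge1$, then $\mathbb EQ_{k,k+h}^2\ge h+1$ for every $h$, and Eq. (2) fails almost surely. For the uniform distribution on $[0,b]$, the exact condition is $b<\sqrt3$.

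### 5.2 A polynomial counterexample for the two-phase rule

The two-phase rule is adaptive, so it needs a separate example.

**Theorem 7.** Let $\alpha_{\max}=\beta_{\max}=a\ge1$ and $t_1,t_2>1$. Let $\rho_1$, $T$, the rapid caps and the initial parameters be any positive numbers. Take the blocks $x_1=u$ and $x_2=(v,w)$, with

$$H=-\tfrac K2uv+\tfrac12u^2(w-c)^2,\qquad F_1=\tfrac K2u^2,\qquad F_2=\tfrac K2v^2+\iota_{[0,1]}(w).$$

Use $\sigma_i^k=\frac12$ and $x^0=x^1=(\tau,\tau/2,0)$. For each sufficiently large $K$, there is $\tau_0\in(0,1]$ with the following property. For almost every $(\tau,c)\in(0,\tau_0)\times[\frac13,\frac23]$, Assumption 1 holds and the iterates of IBPL$^+$-TP do not converge.

*Proof.* On its domain, $J\ge\frac K4(u^2+v^2)$ and $\langle\nabla_{(u,v)}J,(u,v)\rangle=2J$. Hence $\operatorname{dist}(0,\partial J)\ge\sqrt{KJ}$, so $J$ is a coercive KŁ function with $\theta=\frac12$. The block Lipschitz constants are $(w-c)^2$ and $u^2$, which stay at most $1$ by Step 1.

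Let $A\ge1$ bound all extrapolation parameters. We write $C_A$ for constants that depend only on $A$.

**Step 1: the updates.** A trial or restarted sweep at iteration $k$ produces

$$\hat u=\frac{\frac K2v^k+2z_u-(w^k-c)^2y_u}{K+2},\qquad \hat v=\frac{\frac K2\hat u+2z_v}{K+2},\qquad \hat w=\operatorname{proj}_{[0,1]}\tilde w,$$

where $\tilde w=z_w-f_k(y_w-c)$ and $f_k=\hat u^2/2$.

For large $K$, both $\hat u/v^k$ and $\hat v/\hat u$ lie in $[0.4,0.6]$. Indeed, if the earlier ratios do, then $|y_u|,|z_u|,|z_v|\le C_Av^k$, so the new ratios differ from $\frac12$ by at most $C_A/K$. Therefore $0.16\le\hat u/u^k\le0.36$, and

$$0<f_k\le\tfrac12\tau^2\,0.13^k,\qquad J(x^k)-J(\hat x)\ge\tfrac{3K}8(u^k)^2-\tfrac{K+1}2\hat u^2\ge\tfrac K4(u^k)^2 .$$

Put $d_k=w^k-w^{k-1}$. We have $\|\hat x-y^k\|+\|\hat x-z^k\|\le C_Au^k$ in each of two situations:

(a) $|d_k|\le u^k$;

(b) $\alpha_2^k=\beta_2^k$ and $\tilde w\in[0,1]$.

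Fix $K$ so large that the trial is accepted in both situations.

**Step 2: the parameters.** Since $J(x^k)/J(x^0)\le2\cdot0.13^{k-1}$, the caps switch by a time that does not depend on $(\tau,c)$. Until the first restart, the parameters of block 2 are at least

$$a_0=\min(1,\alpha_2^1,\beta_2^1,\alpha_{\rm rapid},\beta_{\rm rapid}).$$

Hence there is $k_0$, independent of $(\tau,c)$, such that $\alpha_2^{k_0}=\beta_2^{k_0}=a$ if the first $k_0$ trials are accepted. For $k\le k_0$ we have $|d_k|=O(\tau^2)$ and $u^k\ge0.16^{k_0}\tau$. By (a), these trials are accepted when $\tau_0$ is small.

A restart at iteration $k$ gives $|d_{k+1}|\le f_k\le u^{k+1}$. The next trial is therefore accepted, and this restores the parameters $(a,a)$. Two consequences follow.

- Every trial with $\tilde w\in[0,1]$ is accepted.
- Consider consecutive iterations, all accepted except possibly the last. Over them, $\prod_j\min(1,\alpha_2^j)\ge\vartheta:=a_0^{k_0}/t_1$.

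Decrease $\tau_0$ so that $\tau_0^2\sum_{j\ge1}0.13^j(j+A)\le\vartheta/2$.

**Step 3: avoiding $w=c$.** Fix a finite history of test outcomes, cap switches and active constraints. Along it, $w^k$ is a polynomial $P(\tau,c)$. Setting $\tau=0$ in the recursion makes all $u$, $v$ and $f_j$ vanish, so $P(0,c)$ does not depend on $c$. Thus $P(\tau,c)-c$ is a nonzero polynomial.

There are countably many histories. So, for almost every $(\tau,c)$, we have $w^k\ne c$ for all $k$. Fix such a pair.

**Step 4: repeated crossings.** Call iteration $m$ a *launch* if $d_{m+1}(c-w^m)>0$. Iteration $1$ is a launch. By Step 3, so is every restart.

Let $m$ be a launch with $w^m<c$; the other case is symmetric. Let $k>m$, and suppose that $\tilde w\in[0,1]$ in the trials $m+1,\dots,k-1$. Put $D=\max_{m<j\le k}d_j$. We show by induction on $k$ that trial $k$ satisfies

$$\tilde w-w^k\ge\vartheta D/2. \tag{20}$$

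By the induction hypothesis, $d_j>0$ for $m<j\le k$. In each trial $j$ of this range, $y_w-c\le w^j-w^m+Ad_j\le(j+A)D$. Hence

$$\tilde w-w^j\ge\min(1,\alpha_2^j)\,d_j-f_j(j+A)D.$$

For $j<k$, the left side equals $d_{j+1}$. Iterating from an index at which $D$ is attained gives Eq. (20), by Step 2.

The increments thus stay at least $\vartheta d_{m+1}/2$, so there is a first trial $k>m$ with $\tilde w>1$. In that trial, $1<w^k+Ad_k+f_k$. Since $d_k\le w^k-w^m$, $w^m<\frac23$ and $f_k<\frac1{12}$, we obtain

$$w^k-w^m\ge\frac1{4(1+A)}. \tag{21}$$

If trial $k$ is rejected, then $k$ is a launch. If it is accepted, then $w^{k+1}=1$. In that case either $w^{k+2}<1$ and $k+1$ is a launch, or $d_{k+2}=0$ and $k+2$ is a launch.

There are therefore infinitely many launches, each followed by a displacement of the size in Eq. (21). The sequence $\{w^k\}$ is not Cauchy. ∎

The same proof, with $\vartheta=1$, covers the constant parameters $\alpha_i^k=\beta_i^k=a\ge1$. Every other constant pair has gain $O(\sqrt n)$ by Lemma 1(iii).

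## 6. Conclusion

For bounded prescribed extrapolation parameters, IBPL converges on all KŁ problems exactly when its gain has the same order as that of PALM. For the two-phase adaptive rule, this enlarges the known region of admissible caps from the square $[0,1)^2$ to the whole quadrant minus the ray $\alpha_{\max}=\beta_{\max}\ge1$. A polynomial example shows that no point of this ray can be added.

The function in Theorem 6 is not semialgebraic. We leave open the exact criterion for prescribed sequences within the semialgebraic class, and whether the bound on $g$ in Theorem 4(i) is optimal.
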